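# A Note on Instability and Low-Degree Hardness of Maximum Likelihood in Phase and Orthogonal Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum likelihood estimator (MLE) for synchronizing $n$ elements of $O(d)$ or $U(d)$, with $d$ fixed, under Gaussian noise of level $\sigma$. Estimation is easy up to $\sigma\asymp\sqrt n$, but the guarantees of Zhong and Boumal and of Ling for computing the MLE stop at $\sigma\asymp\sqrt{n/\log n}$. Zhong and Boumal asked whether the extra factor is needed. We show that stable algorithms, including low-degree polynomials, cannot dispense with it. At every constant signal-to-noise ratio, refreshing a fraction $t\gg1/n$ of the noise moves the MLE a macroscopic distance with high probability, and the scale $1/n$ is optimal. Consequently, normalized polynomials of degree $o(n)$ approximate the MLE with vanishing probability. For $O(d)$, hardness extends to $\sigma\ge C\sqrt{n/\log n}$, which determines the threshold for stable algorithms up to a constant. For phase synchronization and $U(d)$, it extends to $n/\sigma^2\le\log\log n-C$.

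## 1 Introduction

Analyses of group synchronization have concentrated on sufficient conditions for computing the MLE. Zhong and Boumal [1] proved that semidefinite programming and the generalized power method find it for phase synchronization when $\sigma\le c\sqrt{n/\log n}$. Ling [2] obtained the same range for $O(d)$ with $d$ fixed. Nontrivial estimation remains possible up to $\sigma\asymp\sqrt n$, and [1] leaves open "whether the extra logarithmic factor is necessary to compute the MLE efficiently up to the threshold". We address the lower-bound side of this question.

An unconditional lower bound against all efficient algorithms is beyond current complexity theory. We therefore use the standard framework of stable and low-degree algorithms [3, 4]. An algorithm is stable if it gives nearby outputs on two highly correlated instances. Such an algorithm cannot track an optimizer that jumps between them. The difficulty is that at high signal-to-noise ratio both optimizers are close to the truth, so any jump has to be found inside a small ball.

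The proof plays two estimates of the optimal likelihood against each other. First, if the MLE can be predicted after a few nodes and a little noise are hidden, then the hidden nodes carry at least the energy given by an explicit formula. Second, the optimum falls strictly below that formula, because the polar factor of a Gaussian matrix is too rough near singular matrices. A random sample of nodes would then have above-average energy, which is exponentially unlikely.

**Contributions.**

- We prove that the MLEs of two instances with noise correlation $1-t$ are at normalized distance more than $\eta$, except with probability $Ce^{-\eta tn}$. Here $\eta>0$ is an explicit function of $d$ and $n/\sigma^2$. The bound holds for every $n$, $\sigma$ and $t$.
- We deduce that no algorithm of sensitivity $o(n)$ computes the MLE at $\sigma=c\sqrt n$, however small $c$ is. Sensitivity $n^{1-\delta}$ already fails at noise of order $\sqrt{n/\log n}$ for $O(d)$, and of order $\sqrt{n/\log\log n}$ for $U(d)$.
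- We give two converses. The MLE is stable for $t\ll1/n$ at every noise level, and it has bounded sensitivity in the range covered by [1, 2].

## 2 Related Work

Singer [5] introduced spectral and semidefinite methods for angular synchronization. Bandeira, Khoo and Singer [6] asked why such relaxations return the exact MLE. Bandeira, Boumal and Singer [7] proved that they do for $\sigma\lesssim n^{1/4}$, and [1, 2] enlarged the range by leave-one-out arguments. Landscape guarantees for low-rank factorizations appear in [8]. Javanmard, Montanari and Ricci-Tersenghi [9] derived statistical-physics predictions at constant signal-to-noise ratio. Low-degree lower bounds such as [10] concern recovery of a weak signal. In our setting the signal may be strong and easy to estimate, and the hard task is to locate the optimizer.

Sensitivity of an optimizer to the noise is called disorder chaos in spin-glass theory [11]. For ground states with binary spins it was proved at fixed $t$ by Chen, Handschy and Lerman [12], and quantitatively in zero field by Eldan [13]. We know of no earlier theorem that covers synchronization with continuous spins or reaches $t\asymp1/n$. Both features have counterparts in physics. Sharma and Young [14] found that the de Almeida–Thouless instability [15] persists at zero temperature in arbitrarily strong fields for spins with at most two components. Le Doussal, Müller and Wiese [16] predicted system-wide rearrangements under field changes of order $n^{-1/2}$.

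Our proof borrows three ideas. Showing that concentration would force an incorrect replica-symmetric formula goes back to Pastur and Shcherbina [17]. Lemma C.1 is a zero-temperature, matrix-valued form of Guerra's one-step bound [18], expanded as in Toninelli [19]. The passage from correlated instances to algorithmic lower bounds follows [3, 4]. The main new ingredient is Lemma D.1, a cavity inequality that holds at a single value of $n$ and with exponentially small failure probability.

## 3 Setup

Fix $d\ge1$. Let $G=O(d)$ and $\mathbb F=\mathbb R$, or $G=U(d)$ and $\mathbb F=\mathbb C$. The case $U(1)$ is phase synchronization, and $O(1)$ is $\mathbb Z_2$ synchronization. We write $\langle P,Q\rangle=\operatorname{Re}\operatorname{Tr}P^*Q$. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $d$ unless stated otherwise.

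An element $X\in G^n$ is an $nd\times d$ matrix with blocks $X_i\in G$. Given a signal $Z\in G^n$ and $\lambda\ge0$, the observation is
$$
A=\frac\lambda nZZ^*+\frac1{\sqrt n}W .
$$
Here $W$ is a standard Gaussian vector in the real Euclidean space of Hermitian $nd\times nd$ matrices over $\mathbb F$. Up to scaling, $A$ is the model $ZZ^*+\sigma\cdot(\text{unit-variance noise})$ of [1, 2], with
$$
\lambda^2=n/\sigma^2\quad(\mathbb F=\mathbb C),\qquad \lambda^2=n/(2\sigma^2)\quad(\mathbb F=\mathbb R).
$$

Up to an additive constant, the log-likelihood is $\lambda H(X)$, where
$$
H(X):=\langle A,XX^*\rangle .
$$
The MLE $\widehat X=\widehat X(A)$ is a measurable choice of maximizer of $H$ over $G^n$. The diagonal blocks of $A$ only shift $H$ by a constant, so conventions about them are immaterial.

Since $X$ is identifiable only up to right multiplication by $G$, we use the distance
$$
\rho(X,Y):=\|XX^*-YY^*\|/n .
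$$
If $r_1,\dots,r_d\in[0,1]$ are the singular values of $X^*Y/n$, then $\rho^2=2\sum_a(1-r_a^2)$ and $\min_{Q\in G}\|XQ-Y\|^2=2n\sum_a(1-r_a)$. Hence
$$
\min_{Q\in G}\|XQ-Y\|^2\le n\,\rho(X,Y)^2\le2\|X-Y\|^2. \tag{1}
$$

### 3.1 Coupled Instances and Algorithms

For $t\in(0,1]$ and an independent copy $W'$ of $W$, put
$$
W_t:=(1-t)W+\sqrt{1-(1-t)^2}\,W' .
$$
Let $A_t$ be the observation with the same signal and noise $W_t$, and let $\widehat X_t:=\widehat X(A_t)$.

An algorithm is a measurable map $\mathcal A(A,\omega)\in\mathbb F^{nd\times nd}$, where $\omega$ is an independent seed. Its output is an estimate of $\widehat X\widehat X^*$. It may depend on $\lambda$ and even on $Z$.

## 4 Theory

### 4.1 Assumptions

The instability theorem needs only the model above. The algorithmic consequences use one more condition.

**Condition 4.1 (Sensitivity $S$).** For a number $S\ge1$ and all $t\in[1/n,1]$,
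$$
\mathbb E\|\mathcal A(A,\omega)-\mathcal A(A_t,\omega)\|^2\le S\,t\,n^2 .
$$

**Remark 4.1.** Appendix F verifies the condition in two standard cases.

1. For each $\omega$, the entries of $\mathcal A$ are polynomials of degree at most $D$ in the real coordinates of $A$, and $\mathbb E\|\mathcal A\|^2\le Bn^2$. Then one may take $S=2BD$. The target itself has squared norm $dn^2$.
2. $\mathcal A=XX^*$, where $\|X(A)\|_{\rm op}\le\sqrt n$ and $X(A)\in\mathbb F^{nd\times d}$ is $L$-Lipschitz in $\sqrt nA$ for the Frobenius norm. Then one may take $S=16d^2L^2$.

Applying an $L$-Lipschitz rounding map to the output multiplies $S$ by at most $L^2$.

### 4.2 Finite-Sample Instability Bound

For a sufficiently large constant $C_*=C_*(d)$, define
$$
\eta:=\begin{cases}\exp\bigl(-C_*(1+\lambda^2)\bigr),&G=O(d),\\[2pt] \exp\bigl(-C_*e^{\lambda^2}\bigr),&G=U(d).\end{cases} \tag{2}
$$

**Theorem 4.1.** For all $n\ge1$, $\lambda\ge0$, $Z\in G^n$ and $t\in(0,1]$,
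$$
\mathbb P\bigl\{\rho(\widehat X,\widehat X_t)\le\eta\bigr\}\le C\exp(-\eta\,t\,n).
$$

**Remark 4.2.** The two forms of $\eta$ come from the geometry of singular matrices. They have real codimension one over $\mathbb R$, so the polar factor jumps across them. They have real codimension two over $\mathbb C$, and the mean squared gradient of the polar factor diverges only logarithmically.

**Corollary 4.2.** An algorithm with sensitivity $S$ satisfies
$$
p:=\mathbb P\bigl\{\|\mathcal A(A,\omega)-\widehat X\widehat X^*\|\le\eta n/3\bigr\}\le\frac C\eta\Bigl(\frac Sn\Bigr)^{1/4}.
$$
In particular, $p\to0$ if $\sigma\ge c_0\sqrt n$ for any fixed $c_0>0$ and $S=o(n)$. Moreover, for each $\delta\in(0,1)$ there is $C'=C'(d,\delta)$ such that $p=O(n^{-\delta/8})$ whenever $S\le n^{1-\delta}$ and
$$
\frac n{\sigma^2}\le\frac{\log n}{C'}\quad\text{for }O(d),\qquad\qquad \frac n{\sigma^2}\le\log\log n-C'\quad\text{for }U(d).
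$$

The theorem also describes the likelihood itself. At fixed $\lambda$, the MLE has distant competitors whose log-likelihood is within a constant of the optimum.

**Corollary 4.3.** Let $1\le K\le n^2$. With probability at least $1-C/(\eta\sqrt K)$, there is $X\in G^n$ with $\rho(X,\widehat X)>\eta$ and $H(X)\ge H(\widehat X)-K$.

The next statement gives the two converses.

**Proposition 4.4.**

(a) For all $n$, $\lambda$ and $t$, one has $\mathbb E\,\rho(\widehat X,\widehat X_t)\le C\sqrt{tn}$.

(b) If $G=O(d)$ or $G=U(1)$, and $\sigma\le c\sqrt{n/\log n}$, then the map $A\mapsto\widehat X\widehat X^*$ has sensitivity at most $C$.

By part (a), instability at fixed $\lambda$ begins exactly at $t\asymp1/n$. By part (b) and Corollary 4.2, algorithms of sensitivity $n^{1-\delta}$ can compute the MLE over $O(d)$ up to noise of order $\sqrt{n/\log n}$, and no further. For phase synchronization, they must lose a factor of at least $\sqrt{\log\log n}$, up to a constant, relative to the estimation threshold.

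Appendix A collects standard Gaussian facts. Appendices B and C bound the likelihood from above, and Appendix D proves the cavity inequality. Appendix E combines them to prove Theorem 4.1. The remaining statements are proved in Appendix F.

## 5 Conclusion

At every constant signal-to-noise ratio, the synchronization MLE moves macroscopically under noise perturbations of relative variance slightly above $1/n$. Stable algorithms therefore cannot compute it up to the estimation threshold. For them, the logarithmic factor in the known guarantee is necessary over $O(d)$, and a diverging factor is necessary for phase synchronization.

## References

[1] Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.*, 2018. arXiv:1703.06605.

[2] S. Ling. Improved performance guarantees for orthogonal group synchronization via generalized power method. *SIAM J. Optim.*, 2022. arXiv:2012.00470.

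[3] D. Gamarnik, A. Jagannath and A. S. Wein. Low-degree hardness of random optimization problems. *FOCS*, 2020.

[4] B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.

[5] A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.*, 2011.

[6] A. S. Bandeira, Y. Khoo and A. Singer. Open problem: Tightness of maximum likelihood semidefinite relaxations. *COLT*, 2014.

[7] A. S. Bandeira, N. Boumal and A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Math. Program.*, 2017.

[8] S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292, 2026.

[9] A. Javanmard, A. Montanari and F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. *PNAS*, 2016.

[10] Z. Li. Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410, 2026.

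[11] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[12] W.-K. Chen, M. Handschy and G. Lerman. On the energy landscape of the mixed even $p$-spin model. *Probab. Theory Related Fields*, 2018.

[13] R. Eldan. A simple approach to chaos for $p$-spin models. *J. Stat. Phys.*, 2020.

[14] A. Sharma and A. P. Young. de Almeida–Thouless line in vector spin glasses. *Phys. Rev. E*, 2010.

[15] J. R. L. de Almeida and D. J. Thouless. Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A*, 1978.

[16] P. Le Doussal, M. Müller and K. J. Wiese. Equilibrium avalanches in spin glasses. *Phys. Rev. B*, 2012.

[17] L. A. Pastur and M. V. Shcherbina. Absence of self-averaging of the order parameter in the Sherrington–Kirkpatrick model. *J. Stat. Phys.*, 1991.

[18] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.*, 2003.

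[19] F. L. Toninelli. About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model. *Europhys. Lett.*, 2002.

[20] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] S. Li and T. Schramm. Some easy optimization problems have the overlap-gap property. *COLT*, 2025.

## A Auxiliary Gaussian Facts and Notation

We use the following standard facts; see [11, 20, 21].

**(G1) Sudakov–Fernique comparison.** Let $\xi,\xi'$ be continuous Gaussian processes on a compact set, with the same mean function. If $\operatorname{Var}(\xi_x-\xi_y)\le\operatorname{Var}(\xi'_x-\xi'_y)$ for all $x,y$, then $\mathbb E\max\xi\le\mathbb E\max\xi'$.

**(G2) Concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$. The lower tail obeys the same bound. This applies to the maximum of a Gaussian process with any mean function and variances at most $L^2$.

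**(G3) Norms and maxima.** One has $\mathbb E\|W\|_{\rm op}^2\le Cn$ and $\mathbb P\{\|W\|_{\rm op}>C\sqrt n\}\le e^{-n}$. The expected maximum of $N$ independent standard normals is at least $\sqrt{2\log N}-C$.

**(G4) Hermite expansion.** Let $g,g'$ be standard Gaussian vectors whose coordinate pairs $(g_j,g_j')$ are independent and jointly Gaussian, with correlations $r_j$. If $F$ is a square-integrable, Hilbert-valued function with Hermite coefficients $F_\alpha$, then
$$
\mathbb E\langle F(g),F(g')\rangle=\sum_\alpha\|F_\alpha\|^2\prod_jr_j^{\alpha_j}.
$$
If $F$ is Lipschitz and all $r_j$ equal $r$, the derivative of this expression in $r$ is $\mathbb E\langle\nabla F(g),\nabla F(g')\rangle$.

Conjugating by $\operatorname{diag}(Z_1,\dots,Z_n)$, we assume from now on that every $Z_i$ is $I_d$. The *coordinates* of $W$ refer to an orthonormal basis in which each element is supported on one pair of blocks $(i,j),(j,i)$. Such a coordinate *touches* the nodes $i$ and $j$.

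A *Ginibre matrix* $\Gamma$ has independent entries whose real parts, and imaginary parts if $\mathbb F=\mathbb C$, are independent $N(0,1/2)$. Thus $\operatorname{Var}\langle\Gamma,P\rangle=\|P\|^2/2$. The off-diagonal blocks of $W$ are Ginibre.

For an invertible $d\times d$ matrix $h$, let $\Pi(h)\in G$ be its polar factor. It attains $\max_{g\in G}\langle g,h\rangle=\|h\|_*$ and equals $\nabla\|h\|_*$. With $\Gamma$ a $d\times d$ Ginibre matrix, set
$$
M(X):=Z^*X/n,\qquad f(M):=2\,\mathbb E\|\lambda M+\Gamma\|_*-\lambda\|M\|^2 .
$$
Then $\|M(X)\|_{\rm op}\le1$, and $f(MQ)=f(M)$ for $Q\in G$. The local energies of the MLE and their average are
$$
\ell_i:=\langle\widehat X_i,(A\widehat X)_i\rangle,\qquad \bar\ell:=\frac1n\sum_i\ell_i=\frac{H(\widehat X)}n .
$$

Finally, let $\varepsilon:=\eta^{1/84}$. No constant $c$ or $C$ below depends on $C_*$, which is chosen last. By taking $C_*$ large, we can make $(1+\lambda)^4\varepsilon$ smaller than any given constant, uniformly in $\lambda$. We use this without further comment.

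## B Roughness of the Polar Factor

**Lemma B.1.** Let $\|B\|_{\rm op}\le\lambda$ and $0<u\le\varepsilon$. Let $\Gamma,\Gamma_u$ be jointly Gaussian $d\times d$ Ginibre matrices with coordinatewise correlation $1-u$. Then
$$
\mathbb E\|\Pi(B+\Gamma)-\Pi(B+\Gamma_u)\|^2\ge4du .
$$

*Proof.* By (G4), the left side can only decrease if we perturb the first column alone and keep the other columns equal. For $g,g'\in G$, let $\omega_a$ be the eigenvalues of $g^*g'$. Then
$$
|\det g-\det g'|=\Bigl|1-\prod_a\omega_a\Bigr|\le\sum_a|1-\omega_a|\le\sqrt d\,\|g-g'\| .
$$
Write $\operatorname{ph}(z)=z/|z|$, so that $\det\Pi(h)=\operatorname{ph}(\det h)$.

Condition on the last $d-1$ columns. Then $\det h$ is a positive multiple of $v^*h_1$, where $v$ is a fixed unit vector and $h_1$ is the first column. It therefore suffices to show that
$$
\mathcal E:=\mathbb E|\operatorname{ph}(\mu+\gamma)-\operatorname{ph}(\mu+\gamma_u)|^2\ge4d^2u
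$$
for $|\mu|\le\lambda$ and scalar Ginibre variables $\gamma,\gamma_u$ with correlation $1-u$.

Write $\mu+\gamma=a+b$ and $\mu+\gamma_u=a-b$. Then $a=\mu+\sqrt{1-u/2}\,\gamma'$ and $b=\sqrt{u/2}\,\gamma''$, where $\gamma',\gamma''$ are independent Ginibre variables. Since $u^{1/4}\le1/(1+\lambda)$, the density of $a$ on $\{|a|\le u^{1/4}\}$ is at least
$$
c\exp\bigl(-(1+u)(\lambda^2+3)\bigr)\ge ce^{-\lambda^2}.
$$

If $\mathbb F=\mathbb R$, the two signs differ when $|a|<\sqrt u\le|b|$. Hence $\mathcal E\ge ce^{-\lambda^2}\sqrt u$.

If $\mathbb F=\mathbb C$ and $|b|\le|a|$, then
$$
|\operatorname{ph}(a+b)-\operatorname{ph}(a-b)|\ge\frac{|\operatorname{Im}[(a+b)\overline{(a-b)}]|}{|a^2-b^2|}\ge\frac{|\operatorname{Im}(b\bar a)|}{|a|^2}.
$$
Restrict the expectation to $|b|\le\sqrt u\le|a|\le u^{1/4}$. Rotation invariance of $b$ gives
$$
\mathcal E\ge c\,u\,e^{-\lambda^2}\int_{\sqrt u}^{u^{1/4}}\frac{dr}r\ge c\,u\,e^{-\lambda^2}\log\frac1u .
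$$
In both cases, $u\le\varepsilon$ and (2) give $\mathcal E\ge4d^2u$ once $C_*$ is large. ∎

## C A Strict Upper Bound on the Likelihood

**Lemma C.1.** If $n\ge\varepsilon^{-10}$, then with probability at least $1-\exp(-\varepsilon^9n)$,
$$
H(X)/n\le f(M(X))-\varepsilon^4\qquad\text{for all }X\in G^n .
$$

*Proof.* Fix $M$ with $\|M\|_{\rm op}\le1$, and linearize the signal term:
$$
H_M(X):=H(X)-\lambda n\|M(X)-M\|^2=\frac{\langle W,XX^*\rangle}{\sqrt n}+2\lambda\langle ZM,X\rangle-\lambda n\|M\|^2 .
$$
Put $q=1-\varepsilon$, $w=d(1-q^2)=2d\varepsilon-d\varepsilon^2$, and $\varphi=2\|\cdot\|_*$.

**One block.** Let $h=\lambda M+\sqrt q\,\Gamma+\sqrt\varepsilon\,\Gamma'$, with $\Gamma,\Gamma'$ independent $d\times d$ Ginibre matrices. Two copies of $h$ that share $\Gamma$ have correlation $q$. Recall that $\nabla\varphi=2\Pi$ and that Ginibre coordinates have variance $1/2$. By (G4) and Lemma B.1,
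$$
\begin{aligned}
\mathbb E\operatorname{Var}(\varphi(h)\mid\Gamma)
&=\int_0^\varepsilon2\,\mathbb E\langle\Pi(\lambda M+\Gamma),\Pi(\lambda M+\Gamma_u)\rangle\,du\\
&\le\int_0^\varepsilon 2d\,(1-2u)\,du=w-d\varepsilon^2 .
\end{aligned}
$$
Given $\Gamma$, the centered variable $\varphi(h)-\mathbb E[\varphi(h)\mid\Gamma]$ is sub-Gaussian with variance proxy $2d\varepsilon$, by (G2). Using $e^x\le1+x+x^2/2+|x|^3e^{|x|}$ and $\log(1+x)\le x$, we get
$$
\frac1\varepsilon\,\mathbb E\log\mathbb E\bigl[e^{\varepsilon\varphi(h)}\mid\Gamma\bigr]\le\mathbb E\varphi(h)+\frac\varepsilon2(w-d\varepsilon^2)+C\varepsilon^{7/2}. \tag{3}
$$

**Comparison.** Let $N=\lceil\exp(nw\varepsilon^2/2)\rceil$. Take independent standard normals $y_1,\dots,y_N$ and independent $nd\times d$ Ginibre matrices $\Gamma^0,\dots,\Gamma^N$, all independent of $W$. On $G^n\times[N]$, define
$$
\xi(X,j)=\frac{\langle W,XX^*\rangle}{\sqrt n}+\sqrt{nw}\,y_j,\qquad \xi'(X,j)=2\bigl\langle\sqrt q\,\Gamma^0+\sqrt\varepsilon\,\Gamma^j,X\bigr\rangle .
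$$
Consider two indices $(X,j)$ and $(Y,j')$. Let $R=X^*Y/n$, and let $r=1$ if $j=j'$ and $r=q$ otherwise. The increment variances of $\xi$ and $\xi'$ are, respectively,
$$
2n\bigl(2d-\|R\|^2-r^2d\bigr)\qquad\text{and}\qquad4n\bigl(d-r\operatorname{Re}\operatorname{Tr}R\bigr).
$$
The second exceeds the first by $2n\|R-rI_d\|^2\ge0$.

Add the mean $2\lambda\langle ZM,X\rangle$ to both processes and apply (G1). Then apply Jensen's inequality conditionally on $\Gamma^0$. This gives
$$
\begin{aligned}
\mathbb E\max H_M+\lambda n\|M\|^2+\sqrt{nw}\,\mathbb E\max_jy_j
&\le\mathbb E\max_j\sum_{i=1}^n\varphi\bigl(\lambda M+\sqrt q\,\Gamma^0_i+\sqrt\varepsilon\,\Gamma^j_i\bigr)\\
&\le\frac{\log N}\varepsilon+\frac n\varepsilon\,\mathbb E\log\mathbb E\bigl[e^{\varepsilon\varphi(h)}\mid\Gamma\bigr].
\end{aligned}
$$
By (G3), $\sqrt{nw}\,\mathbb E\max_jy_j\ge nw\varepsilon-C\sqrt n$. Also $\log N\le nw\varepsilon^2/2+1$. When (3) is inserted, the terms containing $w$ cancel, leaving
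$$
\frac{\mathbb E\max H_M}n\le f(M)-\frac{d\varepsilon^3}2+C\varepsilon^{7/2}+\frac C{\sqrt n}+\frac1{\varepsilon n}\le f(M)-\frac{\varepsilon^3}3 .
$$

**Uniformity in $M$.** By (G2), $\max H_M$ exceeds its mean by $\varepsilon^4n$ with probability at most $\exp(-\varepsilon^8n/(2d))$. Take a union bound over an $\varepsilon^5$-net of $\{\|M\|_{\rm op}\le1\}$ with at most $\varepsilon^{-C}$ points. The total failure probability is at most $\exp(-\varepsilon^9n)$.

On the complementary event, given $X$, let $M$ be the net point nearest to $M(X)$. The function $f$ is $C\lambda$-Lipschitz on the unit ball, so
$$
H(X)/n\le f(M(X))+C\lambda\varepsilon^5-\varepsilon^3/3+\varepsilon^4+\lambda\varepsilon^{10}\le f(M(X))-\varepsilon^4 .\qquad∎
$$

## D Cavity Inequality for a Predictable Optimizer

**Lemma D.1.** Let $0<\kappa\le c$ with $\kappa\lambda\le1$. Fix $I\subset[n]$ of size $k$, where $1\le k\le\kappa^8n$. Let $\mathcal F$ be a sigma-field such that, conditionally on $\mathcal F$:

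- the coordinates of $W$ are independent Gaussians with nonrandom variances at least $k/n$;
- the coordinates that touch $I$ are standard normal.

Then, for every $\mathcal F$-measurable $X^\circ\in G^n$,
$$
\mathbb P\Bigl\{\rho(\widehat X,X^\circ)\le\kappa^4\ \text{ and }\ \frac2k\sum_{i\in I}\ell_i<\bar\ell+f(M(\widehat X))-C\kappa\Bigr\}\le Ce^{-c\kappa^4k}.
$$

The idea is that, near $X^\circ$, the noise between $I$ and its complement acts almost like the unrevealed noise within the complement. Weakening the first and strengthening the second by matching amounts barely raises their joint contribution. Testing this change on $\widehat X$ gives the inequality.

*Proof.* Put $J=[n]\setminus I$, $n'=|J|\ge n/2$ and $\tau=k/n$. Call an event *typical* if it fails with probability at most $Ce^{-c\kappa^4k}$.

**Step 1: splitting the noise.** After enlarging the probability space, write
$$
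W_{JJ}=W^\circ+\sqrt\tau\,V,
$$
where $V$ is a standard Gaussian Hermitian matrix, and $V$, $(W_{IJ},W_{II})$ and $(\mathcal F,W^\circ)$ are independent. Add $W^\circ$ to $\mathcal F$. For $Y\in G^J$, define
$$
N(Y):=\sqrt{\tau/n}\,\langle V,YY^*\rangle .
$$

We first evaluate $N$ at the MLE. Both $W_{JJ}$ and $V$ are standard Gaussian, so characteristic functions show that $W^\circ$ is Gaussian too. Therefore
$$
V=\sqrt\tau\,W_{JJ}+\sqrt{1-\tau}\,\widetilde V,
$$
where $\widetilde V$ is standard Gaussian and independent of $W$. Given $W$, the variable $N(\widehat X_J)$ is thus Gaussian, with mean $\tau n^{-1/2}\langle W_{JJ},\widehat X_J\widehat X_J^*\rangle$ and variance at most $kd$. In addition,
$$
\bigl|\langle W,\widehat X\widehat X^*\rangle-\langle W_{JJ},\widehat X_J\widehat X_J^*\rangle\bigr|\le2d\sqrt{kn}\,\|W\|_{\rm op}.
$$
Let $E_W:=n^{-3/2}\langle W,\widehat X\widehat X^*\rangle=\bar\ell-\lambda\|M(\widehat X)\|^2$. By (G2) and (G3), typically
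$$
|E_W|\le C,\qquad|N(\widehat X_J)-kE_W|\le C\kappa^2k. \tag{4}
$$

**Step 2: local geometry.** Condition on $\mathcal F$. Let $m=X^\circ_J$, and let $P=\mathrm{Id}-mm^*/n'$ be the orthogonal projection onto the complement of the range of $m$. Set
$$
\mathcal B:=\{Y\in G^J:\ \|Y-m\|\le\kappa^4\sqrt n,\ \ m^*Y\text{ is Hermitian}\}.
$$
For $Y\in\mathcal B$ we have $(Y-m)^*(Y-m)=2n'I_d-2m^*Y$. Subtract this identity for two points $Y,Y'\in\mathcal B$ and write $\Delta=Y-Y'$. This gives $\|m^*\Delta\|\le\kappa^4\sqrt n\,\|\Delta\|$. Hence
$$
\|P\Delta\|^2\ge(1-2\kappa^8)\|\Delta\|^2,\qquad\|PY\|\le\kappa^4\sqrt n. \tag{5}
$$

**Step 3: decomposing the objective.** The matrix $\Gamma:=W_{IJ}m/\sqrt{n'}$ is Ginibre and independent of $W_{IJ}P$. Let $M_0=Z_J^*m/n$, and let $h$ have blocks $h_i=\lambda M_0+\Gamma_i$ for $i\in I$. Typically $\|\Gamma\|\le C\sqrt k$ and $\|W_{II}\|_{\rm op}\le C\sqrt k$.

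For $Y\in\mathcal B$,
$$
A_{IJ}Y=\lambda Z_I\frac{Z_J^*Y}n+\Gamma\,\frac{m^*Y}{\sqrt{nn'}}+\frac{W_{IJ}PY}{\sqrt n}.
$$
Here $\|Z_J^*Y/n-M_0\|\le\kappa^4$ and $\|m^*Y/\sqrt{nn'}-I_d\|\le C\kappa^4$. For $U\in G^I$, define
$$
K(U,Y):=2\langle U,A_{IJ}Y\rangle,\qquad L(U,Y):=\frac2{\sqrt n}\langle U,W_{IJ}PY\rangle .
$$
Since $\kappa\lambda\le1$, typically and uniformly on $G^I\times\mathcal B$,
$$
K(U,Y)=2\langle U,h\rangle+L(U,Y)+O(\kappa^3k),\qquad\langle A_{II},UU^*\rangle=O(\kappa^4k). \tag{6}
$$
Moreover, for an $\mathcal F$-measurable function $H_0$,
$$
H(U,Y)=H_0(Y)+N(Y)+K(U,Y)+\langle A_{II},UU^*\rangle. \tag{7}
$$

Let $U^0_i=\Pi(h_i)$ and
$$
\Theta:=2\langle U^0,h\rangle=\max_U2\langle U,h\rangle=2\sum_{i\in I}\|h_i\|_* .
$$
By (G2), typically
$$
\Theta/k\ge f(M_0)+\lambda\|M_0\|^2-\kappa. \tag{8}
$$

**Step 4: trading one noise for the other.** Condition also on $\Gamma$. Then $N$ and $L$ are independent centered Gaussian processes. Put $b=1+\kappa-2\kappa^2$ and
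$$
\begin{aligned}
T_0&:=\max_{Y\in\mathcal B}\bigl[H_0(Y)+N(Y)+L(U^0,Y)\bigr],\\
T_1&:=\max_{U\in G^I,\ Y\in\mathcal B}\bigl[H_0(Y)+bN(Y)+(1-\kappa)L(U,Y)\bigr].
\end{aligned}
$$

For $Y,Y'\in\mathcal B$, let
$$
v:=\operatorname{Var}\bigl(L(U^0,Y)-L(U^0,Y')\bigr)=2\tau\|P\Delta\|^2 .
$$
By (1), applied in $G^J$, and by (5),
$$
\operatorname{Var}\bigl(N(Y)-N(Y')\bigr)=\frac\tau n\|YY^*-Y'Y'^*\|^2\le2\tau\|\Delta\|^2\le\frac v{1-2\kappa^8}.
$$
The inequality $\|x+y\|^2\le(1+\kappa^4)\|x\|^2+(1+\kappa^{-4})\|y\|^2$ and (5) give
$$
\begin{aligned}
\operatorname{Var}\bigl(L(U,Y)-L(U',Y')\bigr)&=\frac2n\bigl\|U(P\Delta)^*+(U-U')(PY')^*\bigr\|^2\\
&\le(1+\kappa^4)v+4\kappa^4\|U-U'\|^2 .
\end{aligned}
$$
For small $\kappa$ we have $b>1$ and
$$
\frac{b^2-1}{1-2\kappa^8}+(1-\kappa)^2(1+\kappa^4)=1-2\kappa^2+O(\kappa^3)\le1 .
$$
So the increment variances of the process defining $T_1$ are at most those of
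$$
H_0(Y)+N(Y)+L(U^0,Y)+\sqrt8\,\kappa^2\langle\Gamma',U\rangle,
$$
where $\Gamma'$ is a fresh Ginibre matrix. By (G1), the conditional means satisfy $\mathbb ET_1\le\mathbb ET_0+C\kappa^2k$. The processes defining $T_0$ and $T_1$ have variances at most $Ck$. By (G2), typically
$$
T_1\le T_0+C\kappa^2k. \tag{9}
$$

**Step 5: testing on the MLE.** Suppose that all these typical events hold and that $\rho(\widehat X,X^\circ)\le\kappa^4$. Multiply $\widehat X$ on the right by an element of $G$ that minimizes $\|\widehat X_J-m\|$. This makes $m^*\widehat X_J$ positive semidefinite, so $\widehat X_J\in\mathcal B$ by (1). It changes neither (4) nor any quantity in the statement.

Write $\widehat K=K(\widehat X_I,\widehat X_J)$. Optimality of $\widehat X$, together with (6) and (7), gives
$$
H(\widehat X)\ge\max_{Y\in\mathcal B}H(U^0,Y)\ge T_0+\Theta-C\kappa^3k .
$$
Since $\widehat X$ is feasible for $T_1$, the same two equations give
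$$
H(\widehat X)+(b-1)N(\widehat X_J)-\kappa\widehat K\le T_1+(1-\kappa)\Theta+C\kappa^3k .
$$
Subtract, apply (9) and (4), and divide by $\kappa$:
$$
\widehat K\ge\Theta+kE_W-C\kappa k. \tag{10}
$$

By (6), $2\sum_{i\in I}\ell_i=\widehat K+O(\kappa^4k)$. Also $\|M(\widehat X)-M_0\|\le C\kappa^4$, so (8) gives
$$
\Theta/k\ge f(M(\widehat X))+\lambda\|M(\widehat X)\|^2-C\kappa .
$$
Insert these two facts into (10), and use $E_W+\lambda\|M(\widehat X)\|^2=\bar\ell$. The result is
$$
\frac2k\sum_{i\in I}\ell_i\ge\bar\ell+f(M(\widehat X))-C\kappa .\qquad∎
$$

## E Main Instability Bound

We first treat a perturbation that also resamples whole nodes. Let $0<\theta\le\varepsilon^{40}$. Independently of $W$, form a set $I$ by including each node independently with probability $\theta$. Define $W^\sharp$ as follows. Its coordinates that touch $I$ are fresh standard normals, and its other coordinates are those of $W_\theta$. Let $\widehat X^\sharp$ be the MLE for the noise $W^\sharp$.

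**Lemma E.1.** $\ \mathbb P\{\rho(\widehat X,\widehat X^\sharp)\le\varepsilon^{20}\}\le C\exp(-\varepsilon^{43}\theta n)$.

*Proof.* We may assume $\theta n\ge\varepsilon^{-43}$, since otherwise the bound is trivial. Set
$$
\kappa=\varepsilon^5,\qquad\nu=\varepsilon^{21},\qquad k=\lceil(1-2\nu)\theta n\rceil\in[\theta n/2,\ \theta n].
$$

**Some subset of $I$ has nearly average energy.** Except with probability $e^{-n}$, we have $\|A\|_{\rm op}\le\lambda+C$. In that case
$$
\sum_i\ell_i^2\le d\,\|A\widehat X\|^2\le n/\varepsilon .
$$
Condition on such a $W$. Call node $i$ *heavy* if $|\ell_i|>\varepsilon^{-12}$. There are at most $\varepsilon^{23}n$ heavy nodes, and the sum of their $|\ell_i|$ is at most $\varepsilon^{11}n$.

Let $I_0$ be the set of nodes of $I$ that are not heavy. By Bernstein's inequality, except with probability $C\exp(-c\nu^2\theta n)$,
$$
k\le|I_0|\le|I|\le(1+\nu)\theta n,\qquad\sum_{i\in I_0}\ell_i\le\theta n(\bar\ell+2\varepsilon^{11}).
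$$
For the last bound, the variance is at most $\theta n/\varepsilon$ and the summands are at most $\varepsilon^{-12}$ in absolute value. A deviation of $\varepsilon^{11}\theta n$ therefore has probability at most $\exp(-c\varepsilon^{23}\theta n)$.

Delete at most $3\nu\theta n$ nodes from $I_0$ to get a set $I'$ of size $k$. This changes the sum by at most $3\varepsilon^9\theta n$. Since $|\bar\ell|\le\varepsilon^{-1/2}$ and $|\theta n-k|\le2\nu\theta n$,
$$
\frac1k\sum_{i\in I'}\ell_i\le\bar\ell+\varepsilon^8. \tag{11}
$$

**If the two MLEs are close, no such subset exists.** Now condition instead on $I$, with $k\le|I|\le(1+\nu)\theta n$. Given $W^\sharp$, the coordinates of $W$ are independent Gaussians with variances at least $1-(1-\theta)^2\ge k/n$. Those that touch $I$ are standard. So Lemma D.1 applies to each $k$-element subset $I'\subset I$, with $\mathcal F=\sigma(W^\sharp)$ and $X^\circ=\widehat X^\sharp$.

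There are at most $\exp(3\nu\log(2/\nu)\,\theta n)$ such subsets. The union of their exceptional events has probability at most
$$
C\exp\bigl(3\nu\log(2/\nu)\,\theta n-c\varepsilon^{20}\theta n\bigr)\le C\exp(-\varepsilon^{43}\theta n).
$$
Outside this union and the exceptional event of Lemma C.1, the inequality $\rho(\widehat X,\widehat X^\sharp)\le\varepsilon^{20}$ implies
$$
\frac2k\sum_{i\in I'}\ell_i\ge\bar\ell+f(M(\widehat X))-C\varepsilon^5\ge2\bar\ell+\varepsilon^4-C\varepsilon^5
$$
for every such $I'$. This contradicts (11). Adding the failure probabilities proves the lemma. ∎

*Proof of Theorem 4.1.* Take $\theta=\varepsilon^{40}t$, $a=\varepsilon^{43}\theta n$ and $r=\varepsilon^{20}$. The function
$$
\mathcal K(X,Y):=\exp\bigl(-a\,\rho(X,Y)^2/r^2\bigr)
$$
is a Gaussian kernel evaluated at $XX^*$ and $YY^*$. It therefore equals $\langle\Psi(X),\Psi(Y)\rangle$ for a continuous map $\Psi$ into the unit sphere of a Hilbert space. Let $w_\alpha\ge0$ be the squared norms of the Hermite coefficients of $W\mapsto\Psi(\widehat X)$.

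A multi-index $\alpha$ touches at most $2|\alpha|$ nodes, so $I$ avoids all of them with probability at least $(1-\theta)^{2|\alpha|}$. Apply (G4) conditionally on $I$. Since $(1-\theta)^3\ge1-t$,
$$
\mathbb E\,\mathcal K(\widehat X,\widehat X^\sharp)\ge\sum_\alpha w_\alpha(1-\theta)^{3|\alpha|}\ge\sum_\alpha w_\alpha(1-t)^{|\alpha|}=\mathbb E\,\mathcal K(\widehat X,\widehat X_t).
$$
By Lemma E.1, the left side is at most $Ce^{-a}+e^{-a}$. The right side is at least $e^{-a/4}\,\mathbb P\{\rho(\widehat X,\widehat X_t)\le r/2\}$. Hence
$$
\mathbb P\bigl\{\rho(\widehat X,\widehat X_t)\le\varepsilon^{20}/2\bigr\}\le C\exp\bigl(-\tfrac34\varepsilon^{83}tn\bigr).
$$
The theorem follows because $\eta=\varepsilon^{84}$. ∎

## F Proofs of Corollaries and Converses

Write $\widehat Y=\widehat X\widehat X^*$ and $\widehat Y_t=\widehat X_t\widehat X_t^*$. The pair $(W,W_t)$ is exchangeable, and $\mathbb E[W_t\mid W]=(1-t)W$. By (G3),
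$$
\mathbb E\langle\widehat Y-\widehat Y_t,W-W_t\rangle=2t\,\mathbb E\langle\widehat Y,W\rangle\le Ctn^{3/2}. \tag{12}
$$

### F.1 Verification of Remark 4.1

By (G4),
$$
\mathbb E\|F(W)-F(W_t)\|^2\le2t\sum_\alpha|\alpha|\,\|F_\alpha\|^2 .
$$
For a polynomial of degree $D$, the sum is at most $D\,\mathbb E\|F\|^2$. For an $L$-Lipschitz map into $\mathbb F^{nd\times d}$, it equals $\mathbb E\|\nabla F\|^2\le2nd^2L^2$. In the second case we also use $\|XX^*-X'X'^*\|\le2\sqrt n\,\|X-X'\|$. Averaging over the seed gives both claims. ∎

### F.2 Proof of Corollary 4.2

We may assume $S\le n$. Set $t=(Sn)^{-1/2}\in[1/n,1]$, and run the algorithm on $A$ and $A_t$ with the same seed. Apply (G4) to the indicator of success, and then Jensen's inequality over the seed. This shows that both runs succeed with probability at least $p^2$.

By Markov's inequality, the two outputs differ by more than $\eta n/3$ with probability at most $9St/\eta^2$. If both runs succeed and the outputs are within $\eta n/3$, then $\rho(\widehat X,\widehat X_t)\le\eta$. Theorem 4.1 gives
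$$
p^2\le9\eta^{-2}\sqrt{S/n}+Ce^{-\eta\sqrt{n/S}}\le C\eta^{-2}\sqrt{S/n}.
$$
If $\sigma\ge c_0\sqrt n$, then $\eta$ is bounded away from zero. In the other two ranges, (2) gives $\eta\ge cn^{-\delta/8}$ when $C'$ is large. ∎

### F.3 Proof of Corollary 4.3

Take $t=\sqrt K/n$ and $X=\widehat X_t$. By exchangeability and (12),
$$
2\,\mathbb E\bigl[H(\widehat X)-H(\widehat X_t)\bigr]=\mathbb E\langle\widehat Y-\widehat Y_t,A-A_t\rangle\le C\sqrt K .
$$
The difference $H(\widehat X)-H(\widehat X_t)$ is nonnegative, so it exceeds $K$ with probability at most $C/\sqrt K$. By Theorem 4.1, the distance condition fails with probability at most $Ce^{-\eta\sqrt K}\le C/(\eta\sqrt K)$. ∎

### F.4 Proof of Proposition 4.4

**(a)** Write $W=U+V$ and $W_t=U-V$. Then $U$ and $V$ are independent, and the coordinates of $V$ have variance $t/2$. The function $\Phi(W)=\sqrt n\max_XH(X)$ is convex, with subgradient $\widehat Y$.

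Given $U$, the function $g(V)=\Phi(U+V)+\Phi(U-V)$ is even and convex, with subgradient $\psi(V)=\widehat Y-\widehat Y_t$. Therefore
$$
0\le g(V)-g(0)\le\langle\psi(V),V\rangle .
$$
For an independent copy $V'$ of $V$, this and the subgradient inequality at $V$ give
$$
\langle\psi(V'),V'\rangle\ge g(V')-g(0)\ge\langle\psi(V),V'\rangle_+-\langle\psi(V),V\rangle .
$$
Taking expectations and using (12),
$$
\sqrt{t/(4\pi)}\;\mathbb E\|\widehat Y-\widehat Y_t\|\le2\,\mathbb E\langle\psi(V),V\rangle\le Ctn^{3/2}.
$$
Dividing by $n\sqrt t$ proves (a).

**(b)** We use two estimates established in the proofs of the main theorems of [1] (Theorem 7 and the sets (11)–(12) there) and [2] (Section 4, including Lemma 4.4). Numbering refers to the arXiv versions. If $\sigma\le c\sqrt{n/\log n}$, then with probability $1-O(n^{-2})$,
$$
\sigma_{\min}(M(\widehat X))\ge\tfrac12,\qquad\max_i\|(W\widehat X)_i\|\le C\sqrt{n\log n}.
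$$
Call $A$ *good* if these estimates hold and $\|W\|_{\rm op}\le C\sqrt n$.

For good $A$, we form the usual dual certificate. Let $\Lambda$ be block diagonal with $\Lambda_i=(A\widehat X)_i\widehat X_i^*$. Optimality in block $i$ makes $\Lambda_i-A_{ii}$ Hermitian and positive semidefinite, so $\Lambda_i\succeq-CI_d$. Since
$$
(A\widehat X)_i=\lambda M(\widehat X)+(W\widehat X)_i/\sqrt n,
$$
all singular values of $\Lambda_i$ are at least $\lambda/4$ when $c$ is small. It follows that $\Lambda_i\succeq(\lambda/4)I_d$.

The matrix $\Lambda-A$ annihilates $\widehat X$. Its quadratic form is at least $\lambda/4-C\ge1$ on unit vectors orthogonal to the range of $Z$, a subspace of codimension $d$. Hence $\Lambda-A\succeq\mathrm{Id}-\widehat Y/n$. For every $X\in G^n$,
$$
H(\widehat X)-H(X)=\langle\Lambda-A,XX^*\rangle\ge\tfrac n2\,\rho(X,\widehat X)^2 .
$$

Suppose that $A$ and $A_t$ are both good, and write $\rho=\rho(\widehat X,\widehat X_t)$. Adding the inequalities for the two instances gives
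$$
n\rho^2\le\langle A-A_t,\widehat Y-\widehat Y_t\rangle\le\sqrt{2d}\,n\rho\,\|A-A_t\|_{\rm op}.
$$
Since $\rho^2\le2d$ always, (G3) gives $\mathbb E\rho^2\le Ct+Cn^{-2}\le Ct$ for $t\ge1/n$. ∎

## G Limitations and Future Work

Corollary 4.2 concerns algorithms that satisfy Condition 4.1. It does not exclude every polynomial-time algorithm, and some easy problems are known to defeat stable algorithms [22]. It also concerns the location of the MLE. It does not rule out finding a distant point of nearly optimal likelihood, or estimating $Z$ as accurately as the MLE does.

For $O(d)$, the threshold is determined only up to a constant factor. For phase synchronization, we show that the extra factor cannot be dropped, but we do not decide the range $\log\log n\lesssim n/\sigma^2\lesssim\log n$.

The exponents in the proofs have not been optimized, and the constants depend on $d$. Growing $d$, proper subgroups such as $SO(3)$, and non-Gaussian noise would need further arguments.
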